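# Discretizing Continuous Actions in Interval Markov Decision Processes with Polynomial Bounds: Polylogarithmic Cost in Fixed Dimension, Superpolynomial Cost in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval Markov decision process with continuous actions (caIMDP) is usually made finite by sampling its action set. In action dimension $d$, accuracy $\varepsilon$ can then require on the order of $\varepsilon^{-d/2}$ actions. We let each step pass instead through a finite IMDP of auxiliary states, which take no time, may be revisited, and may carry signed rewards. For polynomial transition bounds on a compact semialgebraic action set of fixed dimension, we construct such an IMDP, with at most two actions per state, in time polynomial in the input length and $\log(1/\varepsilon)$. It reproduces the Bellman update within $\varepsilon$ for all value vectors with entries in $[0,1]$. No convexity is required. If each state has boundedly many uncertain transitions, neither cycles nor auxiliary rewards are needed. For affine bounds on a box, the cost is also polynomial in $d$. This fails for general polytopes: we give a linear caIMDP, whose update is one small linear program, for which every almost surely terminating replacement of accuracy $1/10$ has size at least $\exp(d^{1/6-o(1)})$.

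## 1. Introduction

### 1.1 Motivation and Contributions

Delimpaltadakis, Lahijanian, Mazo and Laurenti [1] introduced caIMDPs to avoid the cost of discretizing actions. They reduced each Bellman update to one maximization per successor state. They also found cases in which the vertices of the action set give an exact finite model. This leaves a basic question: *how large must a finite IMDP be in order to behave like a given caIMDP?*

Sampling is only one way to build a finite model. One can also spread a decision over auxiliary states. It is not clear that this helps. A finite IMDP can take maxima, minima and averages of values, but it cannot subtract one value from another. An efficient algorithm for the Bellman update therefore need not give a small IMDP.

We prove two results about replacing one step of a caIMDP by a finite IMDP that terminates almost surely.

1. **Accuracy is cheap (Theorem 3.1).** For polynomial bounds on a compact semialgebraic set of fixed dimension, size polynomial in the input length and $\log(1/\varepsilon)$ suffices. The dependence on accuracy is exponentially better than for any finite action set. The replacement is built before the reward and horizon are known. For affine bounds on a box, the dimension need not be fixed.
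2. **Dimension is expensive (Theorem 3.5).** In the linear case of [1], every replacement may need size $\exp(d^{1/6-o(1)})$, even at constant accuracy. The bound is unconditional and allows arbitrary cycles, intervals and auxiliary rewards.

### 1.2 Related work

Synthesis with continuous actions over interval models is studied in [1–3]. Known reductions from polytopic models to finite stochastic games enumerate vertices [4, 5], and their exponential size is noted in [6]. Trading actions for states is a classical device [7], but splitting a sampled action into binary choices gives a tree with one leaf per action. Algorithms for fixed points, such as [8], concern solving a given model rather than representing it.

Logarithmic dependence on accuracy is known for lifted linear descriptions of second-order cones [9] and for neural networks that approximate squaring [10]. Both constructions use subtraction. We borrow their folding maps. Our way of removing negative signs is a real-valued version of Berkowitz's pseudo-complements for slice functions [11].

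The lower bound uses Razborov's approximation method [12], which Pudlák extended to real-valued gates [13]. Its test distributions and sunflower argument are adapted from the matching lower bound of Cavalar, Göös, Riazanov, Sofronova and Sokolov [14]. These works concern acyclic circuits. We handle cycles by choosing the approximators as a fixed point.

### 1.3 Notation

We write $t^+=\max(t,0)$ and $\mathbf 1$ for the all-ones vector. Operations on vectors are coordinatewise. *Size* means encoding length, with rationals in binary and polynomial degrees in unary. Graphs are identified with the indicator vectors of their edge sets.

## 2. caIMDPs and their finite replacements

### 2.1 The basic elements

A caIMDP has states $Q=\{1,\dots,n\}$, a nonempty compact action set $A\subset\mathbb R^d$, and bounds on its transition probabilities. Fix a state $q$, and let $l_i,u_i:A\to[0,1]$ be the continuous lower and upper bounds for moving to $i$. We assume $l\le u$ and $\sum_i l_i\le1\le\sum_i u_i$. The *Bellman map* at $q$ is

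$$F(x)=\max_{a\in A}\ \min\{p^\top x:\ l(a)\le p\le u(a),\ \mathbf 1^\top p=1\}.$$

It is nondecreasing, and $F(\lambda x+t\mathbf 1)=\lambda F(x)+t$ for $\lambda\ge0$. For a reward $R\ge0$, a discount $\gamma\in[0,1]$ and a horizon $N$, value iteration reads

$$V_N=R,\qquad V_{k-1}(q)=R(q)+\gamma F_q(V_k).\tag{1}$$

We call the caIMDP *polynomial* if its bounds are rational polynomials and $A$ is given by a Boolean combination of rational polynomial inequalities. Successor $i$ is *uncertain* if $l_i$ and $u_i$ are different polynomials.

### 2.2 Modules

**Definition 2.1 (Module).** A *module* is a finite-action IMDP consisting of a finite set $W$ of auxiliary states, an entry $w_0\in W$, and the states of $Q$ as exits. Its intervals are rational, and its auxiliary states carry rational rewards of either sign. From every auxiliary state, every policy and adversary must reach an exit almost surely.

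The *value* $G(x)$ is the max-min expected total reward from $w_0$, when exit $i$ pays $x_i$. The module is *$\varepsilon$-accurate* if $|G-F|\le\varepsilon$ on $[0,1]^n$.

Let $\Phi_x$ be the module's Bellman operator on $\mathbb R^W$. It is monotone, and termination makes its $|W|$-th power a contraction. The vector $v(x)$ of values is its unique fixed point. Iterating $\Phi_x$ gives

$$f\le\Phi_x(f)\ \Rightarrow\ f\le v(x),\qquad f\ge\Phi_x(f)\ \Rightarrow\ f\ge v(x).\tag{2}$$

The map $G$ is monotone and commutes with adding constants. Hence it is nonexpansive in the maximum norm.

A module is *binary* if each auxiliary state has at most two successors and is of one of three kinds:

- the controller chooses the successor;
- the adversary chooses it, both intervals being $[0,1]$;
- a coin with known bias chooses it.

A module is *plain* if it is binary, acyclic and has no rewards. By rescaling, an $\varepsilon$-accurate plain module has error at most $\varepsilon(\max_i x_i-\min_i x_i)$ at every $x\in\mathbb R^n$.

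**Problem (Discretization).** Given a caIMDP and $\varepsilon\in(0,1)$, find a small $\varepsilon$-accurate module for each state.

## 3. The cost of discretization

### 3.1 Modules of polylogarithmic size

**Theorem 3.1.** *Consider a state of a polynomial caIMDP of size $L$.*

*(a) For each fixed $d$, an $\varepsilon$-accurate binary module can be computed in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

*(b) For each fixed $d$, if the state has $s$ uncertain successors, an $\varepsilon$-accurate plain module can be computed in time $s!\cdot\mathrm{poly}(L,\log(1/\varepsilon))$.*

*(c) If $A=[0,1]^d$ and the bounds are affine, then (a) holds with a polynomial that does not depend on $d$.*

*Proof.* See Section 7.4. ∎

Attach such a module to every state, and count time only at the states of $Q$. This replaces $F_q$ by $G_q$ in (1). Denote the resulting values by $\tilde V_k$.

**Corollary 3.2.** *For every $R\ge0$, $\gamma\in[0,1]$ and $N$, normalized so that $\max R\cdot\sum_{i=0}^N\gamma^i\le1$, the same modules give*

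$$\|\tilde V_0-V_0\|_\infty\le\varepsilon\sum_{i=1}^N\gamma^i.$$

*For $\gamma<1$, this includes $N=\infty$.*

*Proof.* Each $V_k$ lies in $[0,1]^n$. Accuracy and nonexpansiveness give $\|\tilde V_{k-1}-V_{k-1}\|_\infty\le\gamma(\|\tilde V_k-V_k\|_\infty+\varepsilon)$. Iterate, and take the limit for $N=\infty$. ∎

### 3.2 The two steps of the construction

The first step treats transition probabilities without uncertainty.

**Proposition 3.3.** *Fix $d$. Let $p_1,\dots,p_m$ be rational polynomials that form a probability vector on a nonempty compact semialgebraic set $A\subset\mathbb R^d$, described as in Section 2.1. In time polynomial in the input size and $\log(1/\varepsilon)$, one can compute a plain module whose value is within $\varepsilon$ of $\max_{a\in A}p(a)^\top x$ on $[0,1]^m$.*

*Proof.* See Section 7.2. ∎

We cut $A$ into polynomially many cells, on each of which every non-negligible probability varies by a factor close to one. On a cell, the maximum is a fixed average plus a small correction. We compute the correction to high precision using subtraction, and the fixed average absorbs all the negative coefficients.

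The second step treats intervals. Define

$$h(y,y')=\max_{a\in A}\big(l(a)^\top y+u(a)^\top y'\big),\qquad \Psi(t,y)=t+h\big((y-t\mathbf 1)^+,\,-(t\mathbf 1-y)^+\big).$$

Then

$$\Psi(t,y)\le F(y)\ \text{ for all }t\in\mathbb R,\qquad F(y)=\max_i\Psi(y_i,y).\tag{3}$$

The inequality follows from $p^\top y=t+\sum_i p_i(y_i-t)$. The equality is the main theorem of [1].

A module cannot use (3) directly, because $\Psi(y_i,y)$ need not be monotone in $y_i$. We replace the choice $t=y_i$ by a search for $t$ whose every step is monotone. A *monotone circuit* is an acyclic circuit whose gates are $\min$, $\max$, and rational affine maps with nonnegative linear coefficients.

**Proposition 3.4.** *Let $M=2^b\ge16$. Suppose a given monotone circuit is within $1$ of $h$ on $[-2M,2M]^{2n}$. Then a $(12/M)$-accurate binary module can be computed in time polynomial in $n$, $b$ and the circuit's size.*

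*Proof.* See Section 7.3. ∎

### 3.3 When is a small module impossible?

Let $Q=\{1,\dots,\nu\}^2$, let $A$ be the polytope of doubly stochastic $\nu\times\nu$ matrices, and set

$$l_{ij}(a)=u_{ij}(a)=a_{ij}/\nu.\tag{4}$$

Here $d=\nu^2$, and a Bellman update is an assignment problem.

**Theorem 3.5.** *There is a constant $c>0$ such that, for all large $\nu$, every $\frac1{10}$-accurate module for (4) has size at least*

$$\exp\!\big(c\,\nu^{1/3}/(\log\nu)^{2/3}\big)=\exp(d^{1/6-o(1)}).$$

*Proof.* See Section 7.5. ∎

**Remark 1.** A binary module is a stopping turn-based stochastic game. Exchanging the players, negating the rewards and replacing $x$ by $\mathbf 1-x$ gives the same bound when the adversary chooses from the polytope. So robust MDPs with uncertainty sets given by linear inequalities admit no polynomial-size state-by-state replacement by such games.

## 4. Example

Take $A=[0,1]^d$ and successors $1,\dots,d,\top,\bot$, with exact probabilities

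$$p_i(a)=\frac{a_i}{2d},\qquad p_\top(a)=\frac{d-\|a\|_2^2}{4d},$$

and the remaining mass on $\bot$. Fix $x_\top=1$ and $x_\bot=0$. As a function of the other coordinates, $F(x)=\frac14+\|x\|_2^2/(4d)$ on $[0,1]^d$.

Consider an $\varepsilon$-accurate finite-action IMDP on the same states, with arbitrary intervals. Each action contributes a concave function of $x$. If one action is optimal at both $x$ and $x'$, concavity at the midpoint gives

$$\tfrac12\big(F(x)+F(x')\big)-\varepsilon\le F\big(\tfrac{x+x'}2\big)+\varepsilon.$$

Thus $\|x-x'\|_2^2\le32d\varepsilon$. Comparing volumes, at least $(32d\varepsilon)^{-d/2}$ actions are needed. For fixed $d$, Theorem 3.1(b) instead gives a plain module of size polynomial in $\log(1/\varepsilon)$.

## 5. Discussion: finite abstractions for control synthesis

Suppose a stochastic system with a fixed number of inputs has a polynomial caIMDP abstraction. Corollary 3.2 turns it into a finite abstraction with additional error $\delta$ over horizon $N$, for all normalized rewards. The size is polynomial in $L$ and $\log(N/\delta)$. The error from partitioning the state space is unchanged. An action in $A$ is recovered by one greedy step with respect to $\tilde V_k$, and the resulting policy loses at most $2N^2\varepsilon$ in the caIMDP.

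Theorem 3.1 is a result about representation. For general $A$, the module contains a circuit that optimizes over $A$, so it does not speed up a single update. In (a) and (b), the degree of the polynomial grows with $d$. In (a) and (c), the expected number of auxiliary steps may be exponential in the module's size.

## 6. Conclusion

With auxiliary states, polynomial caIMDPs of fixed action dimension can be discretized at a cost polynomial in the number of bits of accuracy. When the dimension grows, even linear caIMDPs can be superpolynomially more concise than every module. We do not know whether plain modules of polynomial size suffice in fixed dimension when the number of uncertain successors is unbounded.

## 7. Technical proofs

### 7.1 Two lemmas on circuits

A *signed circuit* is defined like a monotone circuit, but its coefficients may have either sign. Each wire has a *weight* $\omega$:

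- an input has weight $1$;
- a $\min$ or $\max$ gate has the largest weight of its arguments;
- a gate $\lambda_0+\sum_j\lambda_jw_j$ has weight $\max\big(1,\sum_j|\lambda_j|\,\omega(w_j)\big)$.

The weight of a circuit is that of its output. Weights have polynomially many bits. By keeping both $w$ and $-w$ for every wire, a signed circuit in $v$ becomes a monotone circuit in $(v,-v)$ of the same weight.

**Lemma 7.1.** *Let $f(v_1,\dots,v_m)$ be a monotone circuit of weight at most $\omega$. Then $c+f(v)/\omega$ can be computed from $c,c+v_1,\dots,c+v_m$ using $\min$, $\max$, convex combinations and additions of constants. The last are needed only if $f$ has additive constants. The conversion takes polynomial time.*

*Proof.* We compute $c+w/\omega(w)$ for each wire $w$ in turn. Averaging with $c$ then gives $c+w/\lambda$ for any $\lambda\ge\omega(w)$. For a $\min$ or $\max$ gate, bring the arguments to a common denominator and apply the gate. For $w=\lambda_0+\sum_j\lambda_jw_j$, put $\mu_j=\lambda_j\omega(w_j)/\omega(w)$. Then $\sum_j\mu_j\le1$ and

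$$c+\frac w{\omega(w)}=\sum_j\mu_j\Big(c+\frac{w_j}{\omega(w_j)}\Big)+\Big(1-\sum_j\mu_j\Big)c+\frac{\lambda_0}{\omega(w)}.\qquad∎$$

In the next lemma, it is essential that the weight does not depend on the time needed to evaluate $g$.

**Lemma 7.2.** *Let $g:[-1,1]^m\to\mathbb R$ be $1$-Lipschitz in the maximum norm, with $g(0)=0$, and let $b\ge1$. Suppose an algorithm evaluates $g$ within $2^{-b-2}$ in time $T$ at points whose coordinates have $O(b+\log m)$ bits. In time $\mathrm{poly}(m,b,T)$, one can construct a signed circuit $f(v,U)$ without additive constants such that*

$$|f(v,1)-g(v)|\le2^{-b}\quad\text{on }[-1,1]^m.$$

*Its weight is at most $Cmb$, for an absolute integer constant $C$.*

*Proof.* All constants below are implemented as multiples of the input $U=1$. Extend $g$ to $\mathbb R^m$ by projecting onto the cube. Put $K=b+1$, $J=m+1$ and $\Delta_k=2^{-k}$.

*Approximating at each scale.* For $0\le k\le K$ and $0\le r<J$, consider the cubical grid with walls at $\Delta_k(\mathbb Z+r/J)$ in every coordinate. Let $\rho_{k,r}(v)$ be the distance from $v$ to its nearest wall. Evaluate $g$ at the lower corner of the half-open cell containing $v$, and round to a multiple of $\Delta_K$. The result $g_{k,r}(v)$ is within $2\Delta_k$ of $g(v)$. Define

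$$\pi_{k,r}=\min\big(16\Delta_k,\ (32\Delta_k-64J\rho_{k,r})^+\big),\qquad \varphi_k=\max_r\,(g_{k,r}-\pi_{k,r}).$$

Each coordinate is closer than $\Delta_k/(2J)$ to a wall for at most one $r$. Since $J>m$, some $r$ has $\pi_{k,r}=0$. Therefore $|\varphi_k-g|\le2\Delta_k$.

Call $(k,r)$ *clear* at $v$ if $\rho_{k,r}\ge\theta_k:=\Delta_k/(4J)$. A pair with zero penalty is clear. A pair that is not clear has penalty $16\Delta_k$. For $k=-1$, set $g_{-1,r}=\pi_{-1,r}=\varphi_{-1}=0$ and call every pair clear.

*Reading a cell.* For a coordinate $v_i$, put

$$\psi_0=v_i-\Delta_kr/J,\qquad \psi_{j+1}=|\psi_j|-2^{-j}\quad(0\le j\le k).$$

These wires have weight at most $4$. They satisfy $|\psi_j|\le2^{1-j}$ and $\psi_j\equiv\pm\psi_0\pmod{\Delta_k}$, so $|\psi_j|\ge\rho_{k,r}$. Away from the walls, the signs of $\psi_0,\dots,\psi_{k+1}$ determine the grid interval containing $v_i$. The distance from $v_i$ to a wall is $\min(|\psi_{k+1}|,\Delta_k-|\psi_{k+1}|)$. Hence $\pi_{k,r}$ has a circuit of weight $O(J)$.

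*Computing a difference.* Fix $k,r,s$. The number $D_{rs}=g_{k,r}-g_{k-1,s}$ has modulus at most $6\Delta_k$. From the signs above, a Boolean circuit of size $\mathrm{poly}(m,b,T)$ computes the finite binary expansion of $(D_{rs}+8\Delta_k)/(16\Delta_k)$.

Feed the wires $\psi_j$ themselves into this circuit, replacing AND, OR and NOT by $\min$, $\max$ and negation. Its outputs $o_1,o_2,\dots$ still have weight at most $4$. If $(k,r)$ and $(k-1,s)$ are clear, each output has the correct sign and modulus at least $\theta_k$. In that case,

$$\tilde D_{rs}=-8\Delta_k+64J\sum_{j\ge1}2^{-j}\min(o_j^+,\theta_k)$$

equals $D_{rs}$. In every case $|\tilde D_{rs}|\le8\Delta_k$, and $\tilde D_{rs}$ has weight $O(J)$.

*Summing the scales.* By definition,

$$\varphi_k-\varphi_{k-1}=\max_r\min_s\,(D_{rs}-\pi_{k,r}+\pi_{k-1,s}).$$

For any matrix with entries in $[-8\Delta_k,8\Delta_k]$ in place of $D$, the right side is unchanged when both indices are restricted to clear pairs. Indeed, an unclear index has penalty at least $16\Delta_k$, while some clear index has penalty zero. We may therefore replace $D$ by $\tilde D$.

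Each difference thus has a circuit of weight $O(J)$. Their sum is $\varphi_K$, which has weight $O(JK)$ and error at most $2\Delta_K=2^{-b}$. ∎

### 7.2 Proof of Proposition 3.3

For a fixed number of variables, the realizable sign conditions of a list of rational polynomials can be enumerated in polynomial time [15, Chapter 13]. In particular, emptiness of a semialgebraic set can be decided in polynomial time.

Set

$$b=\lceil\log_2(2/\varepsilon)\rceil,\qquad \omega=Cmb,\qquad \delta=\frac1{m\omega},\qquad \tau_j=\frac{\varepsilon}{2m}(1+\delta)^j,$$

where $j$ runs from $0$ until $\tau_j>1$. Partition $A$ by the signs of all $p_i-\tau_j$. There are polynomially many nonempty cells. The controller can choose among them, so it suffices to approximate $\sup_{a\in X}p(a)^\top x$ for one cell $X$.

Let $I$ contain the indices with $p_i\ge\tau_0$ on $X$. It is nonempty. For $i\in I$, let $\alpha_i$ be the threshold with $\alpha_i\le p_i<(1+\delta)\alpha_i$ on $X$. Renumber so that $\alpha_1$ is the largest, and let $I'=I\setminus\{1\}$. Put

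$$v_i=\alpha_i(x_i-x_1)\quad(i\in I'),\qquad c=x_1+\sum_{i\in I'}v_i.$$

In $c$, the coefficient of $x_i$ is $\alpha_i$ for $i\in I'$, and that of $x_1$ is at least $\alpha_1$. Hence **$c$ and all $c\pm v_i$ are convex combinations of the coordinates of $x$.**

Define

$$g(v)=\frac1{m\delta}\ \sup_{a\in X}\ \sum_{i\in I'}\Big(\frac{p_i(a)}{\alpha_i}-1\Big)v_i.$$

This function is positively homogeneous and $1$-Lipschitz. Bisection with emptiness tests evaluates it in polynomial time. Since $p^\top x=x_1+\sum_ip_i(x_i-x_1)$, we have on $[0,1]^m$

$$\Big|\sup_{a\in X}p(a)^\top x-c-\frac{g(v)}\omega\Big|\le m\tau_0=\frac\varepsilon2.$$

If $I'$ is empty, use $c$. Otherwise take $f$ from Lemma 7.2 and substitute $U=\max_i|v_i|$, a wire of weight $1$. Both $f$ and $g$ are positively homogeneous, so

$$|f(v,U)-g(v)|\le2^{-b}U\le\varepsilon/2.$$

The result is a monotone circuit in $(v,-v)$, of weight at most $\omega$ and without additive constants. Lemma 7.1 computes $c+f/\omega$ from $c$ and $c\pm v_i$ by minima, maxima and convex combinations. Splitting these into binary operations gives a plain module. ∎

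### 7.3 Proof of Proposition 3.4

We first build a monotone circuit $H$ such that, for all $y\in\{-M,\dots,M-1\}^n$,

$$F(y)\ge1\ \Rightarrow\ H(y)=1,\qquad F(y)<-1\ \Rightarrow\ H(y)=-1.\tag{5}$$

*Integer division.* Let $v$ be an integer with $|v|\le2^k$. Start from $w=|v|$ and apply $w\leftarrow|w-2^j|$ for $j=k-1,\dots,1$. Then $1-|w-1|$ is the parity of $v$. This is a signed circuit of weight $1$.

Apply Lemma 7.1 to its negative, with $c=v$. This computes $v-\mathrm{parity}(v)$ monotonically from $v$, $2v$ and $0$. Thus $\lfloor v/2\rfloor$, and by iteration $\lfloor v/2^j\rfloor$, has a monotone circuit of polynomial size on integers with polynomially many bits.

*Testing a block.* For $0\le j\le b$ and an integer $B$, the *block* $(j,B)$ is the integer interval with endpoints $t_0=2^jB$ and $t_1=t_0+2^j-1$. Put

$$\hat y_i=\max\big(y_i,\ \min(t_1,\ t_0+2M(y_i-t_0))\big).$$

On integer inputs, this raises each coordinate in $(t_0,t_1]$ to $t_1$ and leaves the others unchanged. Let $E_j(B,y)$ be

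$$\max\big(\Psi(t_0,\hat y),\Psi(t_1,\hat y)\big),$$

evaluated with the given circuit in place of $h$. It is a monotone circuit in $(y,B,-B)$. Say that the block *passes* if $E_j\ge0$. Blocks inside $[-M,M-1]$ have two properties.

**(i) A block containing a $t$ with $\Psi(t,y)\ge1$ passes.** We have $\Psi(t,\hat y)\ge\Psi(t,y)$. No coordinate of $\hat y$ lies in $(t_0,t_1)$, so $\Psi(\cdot,\hat y)$ is a maximum of affine functions on $[t_0,t_1]$. Its maximum is therefore attained at an endpoint.

**(ii) If $F(y)<-1$, a block with no $y_i$ in $(t_0,t_1]$ fails.** Here $\hat y=y$, and (3) gives $E_j\le F(y)+1<0$.

Let $D$ be the product of all denominators in the circuit $E_j$. Then $DE_j$ is an integer on integer inputs. Hence

$$e_j=\min(0,\max(-1,DE_j))$$

is $0$ for a passing block and $-1$ for a failing one.

Choose $2^k$ at least the weight of $e_j$, and apply Lemma 7.1 with $c=B$. It computes $B+e_j/2^k$ from $B$, $B+y_i$, $2B$ and $0$. Multiplying by $2^k$ and then using integer division by $2^k$ gives $B+e_j(B,y)$. This quantity is therefore computed, on integer inputs, by a monotone circuit in $(B,y)$ alone.

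*Searching for $t$.* Start with $\Theta=M-1$ and repeat the following update $2nb+2$ times, where $B_j=\lfloor\Theta/2^j\rfloor$:

$$\Theta\leftarrow\max\Big(-M-1,\ \min\Big(\Theta,\ \min_{0\le j\le b}\big[2^j\big(B_j+e_j(B_j,y)+1\big)-1\big]\Big)\Big).$$

The whole search is a monotone circuit of polynomial size. If all blocks containing $\Theta$ pass, an update leaves $\Theta$ unchanged. Otherwise it moves $\Theta$ just below the largest failing block that contains it, but never below $-M-1$.

Suppose $F(y)\ge1$. By (3), some $t=y_i$ has $\Psi(t,y)\ge1$. By (i), the search never moves below $t$, so it ends with $\Theta\ge-M$.

Suppose $F(y)<-1$. By (ii), all singletons fail and at most $nb$ blocks pass. While $\Theta\ge-M$, each update skips a new block. That block is either one of the two blocks of length $M$ or half of a passing block. There are at most $2nb+2$ such blocks, so the search ends with $\Theta=-M-1$.

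Thus $H=\min(1,\,2(\Theta+M)+1)$ satisfies (5).

*Closing the loop.* Let $\omega$ be the weight of the circuit $v\mapsto H(Mv/4)$. Apply Lemma 7.1 with $c=z$ and $v=x-z\mathbf 1$, and average the result with $x_1$. This gives an acyclic network with leaves $x_1,\dots,x_n,z$ that computes

$$\Gamma(x,z)=z+\frac{H\big(\frac M4(x-z\mathbf 1)\big)+\frac14(x_1-z)}{\omega+\frac14}.$$

Turn its additive constants into rewards, and redirect the leaf $z$ to the entry. The entry exits directly with probability $1/(4\omega+1)$, so we obtain a binary module. The function $\Gamma(x,z)-z$ is strictly decreasing in $z$, and its zero is $G(x)$.

Let $x\in[0,1]^n$, $z=F(x)-12/M$ and $y=\frac M4(x-z\mathbf 1)$. Then $\|y\|_\infty\le M/2$ and $F(y)=3$, so $F(\lfloor y\rfloor)\ge2$. Monotonicity and (5) give $H(y)\ge1$. Since $|x_1-z|\le2$, we get $\Gamma(x,z)>z$.

For $z=F(x)+12/M$, the same argument with $\lceil y\rceil$ gives $\Gamma(x,z)<z$. Hence $|G(x)-F(x)|\le12/M$. ∎

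### 7.4 Proof of Theorem 3.1

Let $M$ be the least power of two with $M\ge16/\varepsilon$.

**(a)** Complete $(l,u)/(2n)$ to a probability vector with one further coordinate. Apply Proposition 3.3 with accuracy $1/(8nM)$, give that coordinate the value $0$, and multiply the output by $2n$. By rescaling, the resulting monotone circuit is within $1$ of $h$ on $[-2M,2M]^{2n}$. Apply Proposition 3.4.

**(b)** For an ordering $\sigma$ of the uncertain successors, define $p^\sigma(a)$ greedily. Start from $l(a)$, and raise coordinates toward $u(a)$ in the order $\sigma$ until their sum is $1$. This distribution is always feasible. If $\sigma$ sorts the corresponding $x_i$ increasingly, it minimizes $p^\top x$ for every $a$. Hence

$$F(x)=\min_\sigma\max_{a\in A}p^\sigma(a)^\top x.$$

According to the last coordinate raised, $A$ is covered by at most $\max(s,1)$ compact semialgebraic pieces on which $p^\sigma$ is polynomial. Apply Proposition 3.3 to each nonempty piece. Let the adversary choose $\sigma$ and the controller choose the piece.

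**(c)** The vector $(l(a),u(a))$ is affine and nonnegative on the cube. It can therefore be written as

$$\lambda_0+\sum_{k=1}^d\big(a_k\lambda_k+(1-a_k)\lambda_k'\big)$$

with nonnegative vectors $\lambda_0,\lambda_k,\lambda'_k$, where $\lambda_0$ is the coordinatewise minimum. Thus

$$h(v)=\lambda_0^\top v+\sum_k\max(\lambda_k^\top v,\ \lambda_k'^\top v),$$

which is a monotone circuit of polynomial size. Apply Proposition 3.4. ∎

### 7.5 Proof of Theorem 3.5

We use the robust sunflower lemma of Alweiss, Lovett, Wu and Zhang [16], as sharpened by Rao [17].

**Sunflower lemma.** *There is a constant $C_0$ with the following property. Let $s\ge2$ and $0<\kappa\le1/2$. Any family of more than $(C_0\log(s/\kappa))^s$ sets of size $s$ has a subfamily $\mathcal F$ and a set $K_0$, of size less than $s$ and contained in every member of $\mathcal F$, such that the following holds. A random set that includes each element independently with probability $1/4$ contains $B\setminus K_0$ for some $B\in\mathcal F$ with probability at least $1-\kappa$.*

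*Reducing to a binary module.* Consider a $\frac1{10}$-accurate module of size $S$. Under a given action, the least feasible probability of entering a given set is either zero or at least $2^{-S}$. Termination then implies that, under any choices, an exit is reached within $S$ steps with probability at least $2^{-S^2}$. So the expected duration is at most $\tau=S2^{S^2}$. For $x\in[0,1]^n$, all values have modulus at most $\Lambda=1+\tau2^S$.

Before each auxiliary step, insert a coin that sends the play to a fixed exit with probability $\eta=1/(100\Lambda\tau)$. The new values still have modulus at most $\Lambda$. They solve the original Bellman equations with rewards perturbed by at most $3\eta\Lambda$, so they differ from the old values by at most $3\eta\Lambda\tau$.

Now replace the update of each state-action pair using Theorem 3.1(c) with constant bounds, rescaled to have error $\eta^2$ on values in $[-\Lambda,\Lambda]$. Split the choices of actions into binary choices. Because of the coins, this changes the values by at most $\eta^2/\eta$. We obtain a $\frac16$-accurate binary module of size $\mathrm{poly}(S)$.

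Let

$$k=\big\lfloor c_0(\nu/\log^2\nu)^{1/3}\big\rfloor,\qquad\kappa=\nu^{-20k},$$

for a small constant $c_0>0$. It suffices to rule out a $\frac16$-accurate binary module with at most $4^k$ states, exits included. Suppose there is one.

*Test inputs.* Identify the exits with the edges of $K_{\nu,\nu}$. Let $X$ be a uniformly random perfect matching, so $F(X)=1$.

Independently color each left vertex red with probability $3/4$ and each right vertex red with probability $1/4$. Color the other vertices blue. Let $Y$ consist of the edges whose ends have equal colors. The blue left vertices and red right vertices cover $Y$, and their expected number is $\nu/2$. By Markov's inequality,

$$\Pr[F(Y)\le3/5]\ge1/6.\tag{6}$$

*Closed functions.* A *term* is a matching with at most $2k$ edges, possibly empty. There are $Z\le\nu^{5k}$ terms. For a real function $f$ on terms and a graph $E$, write $f^\uparrow(E)=\max_{T\subseteq E}f(T)$. Call $f$ *closed* if, for every term $K$ and real $t$,

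$$\Pr[f^\uparrow(Y)\ge t\mid K\subseteq Y]\ge1-\kappa\quad\Longrightarrow\quad f(K)\ge t.\tag{7}$$

Closed functions are nondecreasing under inclusion.

Given any $f$, repeatedly take a violation of (7), round $t$ up to a value of $f$, and raise $f(K)$ to $t$. No new values appear, so the process ends within $Z^2$ steps. Every closed majorant of $f$ remains a majorant throughout. The result $\operatorname{cl}f$ is thus the least closed majorant, and it depends monotonically on $f$. Each step changes $f^\uparrow(Y)$ with probability at most $\kappa$. Therefore

$$\Pr[(\operatorname{cl}f)^\uparrow(Y)\ne f^\uparrow(Y)]\le Z^2\kappa.\tag{8}$$

*Counting essential terms.* Call $T$ *essential* for $f$ if $f(T)>f(T')$ for every proper subset $T'$ of $T$. The maximum defining $f^\uparrow(E)$ is always attained at an essential term. We claim that, for closed $f$ and $1\le\ell\le2k$,

$$\Pr[X\text{ contains an essential term with }\ell\text{ edges}]\le4^{-\ell}.\tag{9}$$

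The argument follows [14]. Assign the vertices independently and uniformly to $\ell$ groups. A given matching with $\ell$ edges has exactly one edge inside each group with probability $\ell!/\ell^{2\ell}\ge(e\ell)^{-\ell}$. Fix an assignment for which at least this fraction of the essential terms of size $\ell$ have that property. Each such term is determined by its vertex set.

Suppose there are more than $(C_0\log(2\ell/\kappa))^{2\ell}$ of them. Apply the sunflower lemma to their vertex sets, obtaining a family $\mathcal F$ of terms and a vertex set $K_0$. Let $K$ consist of the edges in those groups that contain two vertices of $K_0$. Then $K$ is a proper subset of every term in $\mathcal F$.

Condition on any coloring of $K_0$ with $K\subseteq Y$. Give each group a target color: that of its vertices in $K_0$, or red if it has none. Every vertex outside $K_0$ receives its target color independently with probability at least $1/4$. So $Y$ contains a term of $\mathcal F$ with probability at least $1-\kappa$. By (7), $f(K)\ge\min_{T\in\mathcal F}f(T)$. The minimizing term is then not essential, a contradiction.

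The number of essential terms of size $\ell$ is therefore at most

$$(e\ell)^\ell\big(C_0\log(2\ell/\kappa)\big)^{2\ell}\le(C_1k^3\log^2\nu)^\ell$$

for an absolute constant $C_1$. Each lies in $X$ with probability at most $(2/\nu)^\ell$. A small enough $c_0$ gives (9).

*Choosing approximators in the presence of cycles.* At an auxiliary state $w$ with successors $w',w''$, the Bellman equation has the form $v_w=\phi_w(v_{w'},v_{w''})$, with $\phi_w$ nondecreasing. Consider all families $(f_w)$ of functions on terms, indexed by auxiliary states and exits, such that

$$v_w(0)\le f_w(T)\le v_w(\mathbf 1).$$

Here $v_e(x)=x_e$ for an exit $e$. These families form a complete lattice. Given such a family, put

$$g_e(T)=\begin{cases}1&e\in T,\\0&e\notin T,\end{cases}\qquad g_w(T)=\phi_w\big(f_{w'}(T),f_{w''}(T)\big).$$

The map $(f_w)\mapsto(\operatorname{cl}g_w)$ is monotone and preserves the lattice. By Tarski's fixed-point theorem, there is a family with $f_w=\operatorname{cl}g_w$ at every state. Fix it. We now incur the errors (8) and (9) only once per state, however often a play revisits that state.

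*The upper estimate.* For large $\nu$, we have $4^kZ^2\kappa<1/6$. By (6) and (8), there is a graph $Y$ with $F(Y)\le3/5$ and $f_w^\uparrow(Y)=g_w^\uparrow(Y)$ at every state. For this graph,

$$f_e^\uparrow(Y)=Y_e,\qquad f_w^\uparrow(Y)\le\phi_w\big(f_{w'}^\uparrow(Y),f_{w''}^\uparrow(Y)\big).$$

The comparison principle (2) gives

$$f_{w_0}(\varnothing)\le f_{w_0}^\uparrow(Y)\le G(Y)\le\tfrac35+\tfrac16<\tfrac56.\tag{10}$$

*The lower estimate.* By (9), $X$ contains a nonempty essential term of $f_{w_0}$ with probability at most $1/3$. It contains an essential term with more than $k$ edges, for some $f_w$, with probability at most $4^k\sum_{\ell>k}4^{-\ell}=1/3$. Fix an $X$ for which neither happens.

At an auxiliary state $w$, choose terms $T',T''\subseteq X$, each with at most $k$ edges, that attain $f_{w'}^\uparrow(X)$ and $f_{w''}^\uparrow(X)$. Their union is a term. Since closed functions are nondecreasing,

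$$f_w^\uparrow(X)\ge g_w(T'\cup T'')\ge\phi_w\big(f_{w'}^\uparrow(X),f_{w''}^\uparrow(X)\big).$$

Also $f_e^\uparrow(X)\ge X_e$ at every exit. By (2) and the choice of $X$,

$$f_{w_0}(\varnothing)=f_{w_0}^\uparrow(X)\ge G(X)\ge\tfrac56.$$

This contradicts (10). ∎
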